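# Service Frequency Constraints in General Networks: The Local Density Threshold of MSMW Is 1/e

Claude

*Autonomous unpublished manuscript*

## Abstract

Wireless links that carry periodic media must transmit once in every frame, and frame lengths differ between links. In a collocated network, the Multi-Stage Maximum Weight (MSMW) policy of Zheng, Cai, Li and Gao meets these constraints whenever the reciprocals of the frame lengths sum to at most 1. This paper asks how much of that guarantee survives on an arbitrary conflict graph, when each link sums only over itself and its conflicting links. We prove that the threshold for this local density is exactly $1/e$, under every tie-breaking rule. Up to the threshold, we also find the exact worst-case fraction of a frame that a link waits. The loss is caused by the policy, since the best schedules have a threshold that tends to 1 as the shortest frame grows. When links conflict only by sharing a node, we place the per-node threshold of MSMW between $2/9$ and $1/4$. Finally, we give a five-hop path, with several flows on two of its hops, that has density below 1 at every node and admits no schedule. This refutes a conjecture of Philp and Liu on periodic traffic in switches.

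## 1. Introduction

Streaming and monitoring applications need regular service as well as throughput. Zheng, Cai, Li and Gao [1] express this need by a *service frequency constraint*: link $i$ cuts time into frames of $\delta_i$ slots and must be scheduled in each of them. Their MSMW policy greedily selects the unserved links that are closest to the ends of their frames, and uses queue lengths for the remaining decisions.

When all links conflict, MSMW meets the constraints exactly when $\sum_i 1/\delta_i\le 1$. The policy is defined for every conflict graph, but outside the collocated case it is examined in [1] only by simulation. A large network needs an admission test that each link can evaluate from its neighbors. The natural quantity is the *local density*

$$\rho=\max_i\sum_{j\in\Gamma(i)}\frac1{\delta_j},$$

where $\Gamma(i)$ consists of link $i$ and the links that conflict with it. We ask: **what is the largest local density at which MSMW is certain to meet every constraint?**

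One might expect the answer 1. It is correct for collocated networks, and it is correct on every graph when all frames have the same length. With different lengths, however, a link can be delayed by neighbors that were themselves delayed by links with longer frames. These delays accumulate across the network, and we determine exactly when they can consume a whole frame.

The paper makes the following contributions.

- We prove that MSMW meets all constraints on every conflict graph when $\rho\le 1/e$, and that no larger constant works. For each density bound up to $1/e$, we find the exact worst-case waiting time as a fraction of the frame (Theorem 2).
- Under primary interference, we prove that MSMW succeeds when every node has density at most $2/9$. It can fail under any bound above $1/4$, even on a tree (Theorem 3). We do not close this gap.
- We prove that some schedule exists whenever $\rho\le 1-O((\log\delta_{\min}/\delta_{\min})^{1/3})$, where $\delta_{\min}$ is the shortest frame length (Theorem 4). For long frames, the threshold of MSMW is therefore worse than the best one by a factor tending to $e$.
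- Under primary interference, we show that node density $1/2$ guarantees the existence of a schedule, while node density below 1 does not (Theorem 5).

All results concern the frequency constraints and hold for arbitrary packet arrivals. Queue stability is not studied here.

Section 2 reviews earlier work, and Section 3 gives the model. Section 4 analyzes MSMW. Section 5 discusses other policies, Section 6 works through a concrete instance, and Section 7 concludes.

## 2. Related Works

Li, Eryilmaz and Li [2] regulate inter-service times on average, and [1] replaces this goal by hard frame constraints. In a collocated network, the stage rule of MSMW is earliest-deadline-first (EDF) scheduling, whose utilization bound of 1 is due to Liu and Layland [3]. Without deadlines, maximal scheduling is stable when the load of every interference neighborhood is below 1 [4]. Theorem 2 is the counterpart of that statement for greedy EDF with frames.

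The closest results concern packet switches, which are bipartite networks under primary interference. Philp and Liu [5] conjectured that periodic streams, each packet being due at the end of its period, can be scheduled whenever no port is overloaded; see also the account in [6]. Giles and Hajek [7] proved this when every period divides all longer ones. For arbitrary periods they obtained utilization $1/4$ by rounding the periods, and $1/14$ for a slot-by-slot EDF rule. Our corresponding bounds are $1/2$, which is an existence result, and $2/9$. Neither needs a bipartite network.

Bonuccelli and Clò [8] state a bound of $1/2$ for an earliest-due-date rule in a similar setting. Section 6 shows that this bound does not hold for the greedy rule studied here. We did not have access to the full texts of [5], [7] and [8].

Other policies have their own sufficient conditions. Li, Deng and Han [9] apply EDF to fixed matchings of a switch. Meng and Zhang [10] give a distributed rule for conflict graphs, based on fractional shares of each demand, with a test on densities near each link. When every sliding window must contain a service, the collocated threshold is $5/6$ [11], and fractional density $1/4$ suffices for matchings [12]. For general independence systems, the threshold on fractional density has order $1/\log N$ [13]. None of these works determines the threshold of greedy EDF on a conflict graph.

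Our proofs borrow several ideas. The recursion in Lemma 3 is the one with which Shearer [14] showed that the constant $1/e$ in the Lovász local lemma is optimal. Lemma 4 uses a window argument in the style of Baker [15]. Theorem 4 combines the inductive counting of Rosenfeld [16] with the moment method of Schmidt, Siegel and Srinivasan [17], in the spirit of partial resampling [18]. It is related to the list coloring theorem of Reed and Sudakov [19], but our lists may have arbitrarily different sizes.

## 3. Network Model and Preliminaries

### A. Network Model

There are $N$ links and a conflict graph on them. In each slot $t=1,2,\ldots$, a policy schedules a set of pairwise non-conflicting links. The frames of link $i$ are the sets $\{(k-1)\delta_i+1,\ldots,k\delta_i\}$ for $k\ge1$.

Each frame defines a *job*. The job is *released* in the first slot of the frame, and its *deadline* $d$ is the last slot. It is *served* in the first slot of the frame in which its link is scheduled, and it *waits* in the earlier slots. If there is no such slot, it waits throughout the frame and is *missed*. Its *stage* in slot $t$ is $d-t+1$. The constraints are *feasible* if some schedule misses no job.

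The *density* of a set of links is the sum of their values $1/\delta_i$. Under *primary interference*, each link joins two nodes, and two links conflict exactly when they share a node. Parallel links are allowed and represent different flows on one hop. The *node density* $\nu$ is the largest density of the links at a single node.

### B. Preliminaries

In each slot, MSMW scans the links with unserved jobs in increasing order of stage, breaking ties by queue length. It selects each link that conflicts with none selected before. Only afterwards does it consider links already served in their current frames. Besides the absence of conflicts, we use just one consequence of this rule.

**Blocking property.** *If a job waits in a slot, then a job of a conflicting link, with the same or an earlier deadline, is served in that slot.*

Our results on MSMW therefore hold for every tie-breaking rule.

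Section 5 needs one published theorem. For a finite family $\mathcal F$ of sets, its *fractional width* $w^*(\mathcal F)$ is the minimum of $\sum_F f(F)$ over all $f:\mathcal F\to\mathbb R_{\ge0}$ satisfying $\sum_F f(F)|E\cap F|\ge1$ for every $E\in\mathcal F$.

**Theorem 1** (Aharoni, Berger and Meshulam [20, Theorem 1.5]). *Let $\mathcal F_1,\ldots,\mathcal F_m$ be finite hypergraphs with $w^*(\bigcup_{u\in I}\mathcal F_u)>|I|-1$ for every nonempty $I\subseteq\{1,\ldots,m\}$. Then there are pairwise disjoint sets $F_1\in\mathcal F_1,\ldots,F_m\in\mathcal F_m$.*

## 4. Density Thresholds of MSMW

We first bound the waiting time on an arbitrary conflict graph. We then construct networks that match the bound. The last part treats primary interference.

### A. Performance of MSMW in General Networks

Suppose that no job has yet waited for a fraction $1-y$ of its frame. A link that blocks a job at stage $s$ then has frame length below $s/y$, so it contributes density more than $y/s$. Summing over $s$ suggests the bound $y\ln(1/y)$. The difficulty is that one link may block the same job in several of its own frames. Lemma 1 shows that its density pays for all these occasions together.

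**Lemma 1.** *Let $1/e\le y<1$ and $P>0$. Suppose that $s_1<\cdots<s_m$ satisfy*

*(a) $s_l>(l-1+y)P$ for all $l$;*

*(b) $s_l>s_1+(l-2+y)P$ for all $l\ge2$;*

*(c) $s_1>ys_m$.*

*Then $\sum_{l=1}^m y/s_l<1/P$.*

*Proof.* For $m=1$, use (a). In general, (a) and (c) give

$$s_1>y(m-1+y)P.\tag{1}$$

For $m=2$, (1) and (a) give

$$\frac{yP}{s_1}+\frac{yP}{s_2}<\frac1{1+y}+\frac y{1+y}=1.$$

Let $m\ge3$. For $l\ge2$, (1) and (b) give

$$s_l>\bigl(y(m+y)+l-2\bigr)P\ge y(m+l-2+y)P.$$

Together with (1), this yields

$$\sum_{l=1}^m\frac{yP}{s_l}<F(m):=\sum_{k=m-1}^{2m-2}\frac1{k+y}.$$

Since $2m-1+y\ge2(m-1+y)$, we have

$$F(m+1)-F(m)=\frac1{2m-1+y}+\frac1{2m+y}-\frac1{m-1+y}\le0.$$

As $y>1/3$, it follows that $F(m)\le F(3)<\frac37+\frac3{10}+\frac3{13}<1$. ∎

**Lemma 2.** *Let $1/e\le y<1$ and $\rho\le y\ln(1/y)$. Then MSMW serves every job of every link $i$ at a stage larger than $y\delta_i$.*

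*Proof.* Say that a job of link $j$ *fails* when it waits at stage $\lfloor y\delta_j\rfloor+1$. Suppose that some job fails, and choose one that fails earliest. Let $i$ be its link and $d$ its deadline, and put $\delta=\delta_i$. Every job of a link $j$ served up to and including this slot was served at a stage above $y\delta_j$, since otherwise it would have failed earlier.

The chosen job waits at every stage in $S=\{\lfloor y\delta\rfloor+1,\ldots,\delta\}$. Assign each $s\in S$ to one link that blocks it in that slot.

Consider a link $j\ne i$ that receives the stages $s_1<\cdots<s_m$, and put $P=\delta_j$. Write the deadlines of its $m$ blocking jobs as $d-b_1,\ldots,d-b_m$. These jobs are distinct, and the $l$th is served at its own stage $s_l-b_l$. Hence

$$b_1\ge0,\qquad b_{l+1}\ge b_l+P,\qquad yP<s_l-b_l\le P.$$

Thus $s_l>b_1+(l-1+y)P$. This gives condition (a) of Lemma 1 because $b_1\ge0$, and condition (b) because $b_1\ge s_1-P$. Condition (c) follows from $s_1>y\delta\ge ys_m$.

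Summing Lemma 1 over the blocking links gives

$$\sum_{j\in\Gamma(i)\setminus\{i\}}\frac1{\delta_j}>y\sum_{s\in S}\frac1s\ge y\ln\frac{\delta}{y\delta+1}\ge y\ln\frac1y-\frac1\delta.$$

The last step uses $\ln(1+x)\le x$. Adding $1/\delta$ gives $\rho>y\ln(1/y)$, a contradiction. ∎

### B. Tightness of the Bound

For an integer $n\ge1$ and a real number $0<w<1$, define

$$z_0=1,\qquad z_{h+1}=\left(1-\frac w{z_h}\right)^n\quad\text{as long as }z_h>w.\tag{2}$$

The next lemma builds a network in layers. A job in layer $h$ waits until only about a fraction $z_h$ of its frame remains. Prime frame lengths let us align the layers without relying on ties.

**Lemma 3.** *Let $z_H$ be a term of (2), and let $\eta>0$. There is a network with a chordal conflict graph and arbitrarily large $\delta_{\min}$ such that:*

*(i) $\rho\le(n+1)w+2\eta$;*

*(ii) under MSMW, some job of some link $i$ waits at every stage above $(z_H+\eta)\delta_i$;*

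*(iii) if $z_H\le w$, MSMW misses a job;*

*(iv) if $n=1$, the network is a tree under primary interference, with $\nu\le w+2\eta$.*

*Proof.* The proof has four parts.

*Part 1: Types.* Take a complete $n$-ary tree of height $H$, and call its vertices *types*. Give the root the length $P=1$. If a type of height $h+1$ has length $P$, give its $k$th child the length $\beta^{k-1}P/z_h$, where $\beta=1-w/z_h>0$. For a type $u$ of height $h$ and length $P_u$, put

$$a_u=(z_h-w)P_u,\qquad b_u=z_hP_u.$$

For the $k$th child above, the interval $(a,b]$ equals $(\beta^kP,\beta^{k-1}P]$. Therefore the intervals $(a_v,b_v]$ of the children $v$ of $u$ partition $(b_u,P_u]$. For a leaf this last interval is empty. Every type other than the root has $a_u>0$.

*Part 2: Frames.* Choose disjoint nonempty open intervals $J_u\subset(0,\eta)$, with that of each child below that of its parent. Let $g$ be a large integer. By the prime number theorem, we can choose distinct primes

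$$\delta_u=\lfloor gP_u\rfloor+o_u,\qquad o_u/g\in J_u.$$

By the Chinese remainder theorem, there is a $T>\max_u\delta_u$ with $T\equiv\lfloor gP_u\rfloor\pmod{\delta_u}$ for every $u$.

Call $T-t+1$ the *position* of slot $t$, so positions decrease with time. One frame of length $\delta_u$ starts at position $\lfloor gP_u\rfloor$ and has deadline $T+o_u$. Call this frame and its jobs *marked*. Every marked frame extends through position 1. The marked deadline of a child is strictly earlier than that of its parent.

*Part 3: Links.* A *cell* of type $u$ consists of $\lfloor gb_u\rfloor-\lfloor ga_u\rfloor$ mutually conflicting links with frame length $\delta_u$. Start with one cell of the root type, enlarged by $\lceil\eta g\rceil$ further links. Recursively, give every link of type $u$ its own new cell of each child type. The link conflicts with all links of these cells, and we call it their parent link. There are no other conflicts.

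The conflict graph consists of cliques joined at single vertices in a tree pattern, so it is chordal. As $g\to\infty$, the density of a single link tends to zero. The density of a cell is at most $w+o(1)$, or $w+\eta+o(1)$ for the root. The set $\Gamma(i)$ consists of at most $n+1$ cells and one parent link, which proves (i) for large $g$.

If $n=1$, create one node for each cell. Let each link join the node of its cell to the node of its child cell, or to a new leaf node if it has no child cell. This tree has exactly the required conflicts. Each node meets at most one cell and its parent link, which proves (iv).

*Part 4: The schedule.* We prove two claims about each cell of type $u$, by induction on its height.

1. None of its links is scheduled at a position in $(\lfloor gb_u\rfloor,\lfloor gP_u\rfloor]$.
2. Unless it is the root cell, it serves one marked job at each position in $(\lfloor ga_u\rfloor,\lfloor gb_u\rfloor]$. This serves all its marked jobs.

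For the first claim, fix a link of the cell. By Part 1 and induction, one of its child cells transmits at each of these positions. The link therefore cannot be scheduled there.

For the second claim, consider a position in the stated interval. By the first claim and the size of the cell, some marked job of the cell is still unserved. The child cells of its link have served their marked jobs and are still in their marked frames. Its parent link is in its own marked frame, which has a later deadline. By the blocking property, this job or another marked job of the same cell is served. Only one is served, because the cell is a clique.

The first claim shows that the marked jobs of the root wait at every stage above $\lfloor gz_H\rfloor+o_{\rm root}$. Since $o_{\rm root}<\eta g$ and $\delta_{\rm root}\ge g$, this proves (ii). If $z_H\le w$, then $a_{\rm root}\le0$, so the root cell has at least $\lfloor gz_H\rfloor+\lceil\eta g\rceil$ links. Fewer slots than this remain in its marked frame, which proves (iii). ∎

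We can now answer the question of Section 1. For $0<c\le1/e$, let $y(c)$ be the unique solution of $y\ln(1/y)=c$ in $[1/e,1)$.

**Theorem 2.** *The following hold for MSMW under every tie-breaking rule.*

*(1) If $\rho\le c\le1/e$, every job of link $i$ is served at a stage above $y(c)\delta_i$. In particular, all constraints are met, and consecutive transmissions of link $i$ are less than $(2-y(c))\delta_i$ slots apart.*

*(2) For every $0<c\le1/e$, the stage bound in (1) is false with any larger number in place of $y(c)$.*

*(3) For every $c>1/e$, MSMW misses a job in some network with $\rho\le c$.*

*The networks in (2) and (3) can have chordal conflict graphs and arbitrarily large $\delta_{\min}$.*

*Proof.* The stage bound in (1) is Lemma 2. Services at stages $s$ and $s'$ of consecutive frames are $\delta_i+s-s'$ slots apart, which gives the rest of (1).

The sequence $z_h$ is decreasing, because $z_1<z_0$ and the map defining it is increasing. Either it reaches a term $z_H\le w$, or it converges to some $z\ge w$. In the second case $z=(1-w/z)^n\le e^{-nw/z}$, so

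$$nw\le z\ln(1/z).\tag{3}$$

For part (3), choose $n$ and $w<1$ with $1/e<nw<(n+1)w<c$. Inequality (3) is then impossible, so some $z_H\le w$. Apply Lemma 3 with a small $\eta$.

For part (2), let $y(c)<y'<1$. Choose $n$ and $w<y'$ with $y'\ln(1/y')<nw<(n+1)w<c$. The function $z\ln(1/z)$ decreases on $[y',1]$, so inequality (3) forces $z<y'$. In either case some term $z_H$ is below $y'$. Apply Lemma 3 with $z_H+\eta<y'$ and $(n+1)w+2\eta\le c$. ∎

Theorem 2 also compares MSMW with an optimal policy on a given graph. Suppose that at most $K$ links of any $\Gamma(i)$ can transmit together. Feasible constraints $\delta_i$ then have $\rho\le K$. Hence MSMW meets all constraints $\delta_i'$ with $\delta_i'\ge eK\delta_i$.

### C. Performance of MSMW under Primary Interference

Here $\rho\le2\nu$, so Theorem 2 covers $\nu\le1/(2e)\approx0.184$. We can do better because the links at one node also block one another.

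**Lemma 4.** *Suppose that $\nu\le2/9$. For every node $x$ and every window of $L$ slots ending at a slot $d$, MSMW serves in that window at most $L/3$ jobs at $x$ whose deadlines are at most $d$.*

*Proof.* We prove the statement for the services in slots up to $t$, by induction on $t$. It is trivial for $t=0$.

Consider a job with frame length $\delta$ that is served by slot $t$. It waits only in slots up to $t-1$. Apply the induction hypothesis to its frame. The job is blocked at most $\delta/3$ times at each endpoint, so it waits at most $2\delta/3$ slots.

Fix $x$, $d$ and $L$, and give slot $t'$ the position $d-t'+1$. Consider only jobs at $x$ that have deadline at most $d$ and are served by slot $t$. Let $W$ of them be served at positions in $[1,L]$. Let $R$ be the maximum of $L$ and the release positions of these $W$ jobs. Let $B$ of the jobs be served at positions in $(L,R]$.

If $R>L$, one of the $W$ jobs waits at every position in $(L,R]$. Its frame length is at most $R$. In these positions it is blocked at most $B$ times at $x$ and at most $R/3$ times at its other endpoint. Thus

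$$R\le\tfrac32(L+B),\tag{4}$$

which also holds if $R=L$.

Weight each job by the fraction of its frame that lies at positions in $[1,R]$. The jobs of a link $j$ have total weight at most $R/\delta_j$. Each of the $W$ jobs has weight 1. Each of the $B$ jobs has weight at least $1/3$, since its frame lies in $[1,R]$ from its service slot onward. By (4),

$$W+\frac B3\le\nu R\le\frac{L+B}3.$$

Hence $W\le L/3$. ∎

**Theorem 3.** *Under primary interference, MSMW meets all constraints if $\nu\le2/9$. For every $c>1/4$, it misses a job in some tree network with $\nu\le c$. Both statements hold under every tie-breaking rule.*

*Proof.* If $\nu\le2/9$, Lemma 4 shows that a job of link $i$ is blocked at most $2\delta_i/3$ times, so it is served.

For the second statement, take $n=1$ and $1/4<w<\min\{c,1\}$ in (2). A limit $z$ would satisfy $w=z(1-z)\le1/4$. Hence some $z_H\le w$, and Lemma 3 applies with a small $\eta$. ∎

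## 5. Discussion

We now separate the limits of MSMW from those of the constraints themselves. Part A considers local density, and Part B considers node density.

### A. Local Density under Other Policies

No policy has a local density threshold above 1, as collocated networks show. For long frames, this value can be approached regardless of the number of links and the longest frame.

**Theorem 4.** *Let $n\ge5$ be an integer. On any conflict graph, the constraints are feasible if $\delta_{\min}\ge12n^3\ln n$ and $\rho\le1-4/n$.*

*Proof.* We assign jobs to short blocks of slots and then color each block greedily. The details are in Appendix A. ∎

In particular, for $1/e<c<1$, the networks in Theorem 2(3) can be chosen to be feasible.

### B. Node Density under Other Policies

Under primary interference, the links at one node form a collocated network, so $\nu\le1$ is necessary. The conjecture of Philp and Liu says that it is sufficient in bipartite networks.

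**Theorem 5.** *Under primary interference:*

*(1) the constraints are feasible if $\nu\le1/2$;*

*(2) there are infeasible constraints with $\nu<1$ and arbitrarily large $\delta_{\min}$ on a five-hop path with parallel links, and hence in a $3\times3$ switch.*

*Proof.* Part (1) is a direct application of Theorem 1. Consider the jobs up to a common multiple of all frame lengths. For a job $u$ whose link joins $x$ and $x'$, let $\mathcal F_u$ consist of the sets $\{(x,t),(x',t)\}$ with $t$ in its frame.

Fix a set $I$ of jobs, and let each $u\in I$ spread one unit of weight evenly over $\mathcal F_u$. Write $\alpha(E)$ for the resulting weight of $E$. The sets containing any one pair $(x,t)$ have total weight at most $\nu$. Hence $\sum_E\alpha(E)|E\cap F|\le2\nu\le1$ for every $F$. Every function $f$ in the definition of fractional width therefore satisfies

$$\sum_Ff(F)\ge\sum_E\alpha(E)\sum_Ff(F)|E\cap F|\ge|I|.$$

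Theorem 1 gives a conflict-free slot for every job. We repeat this schedule periodically.

Part (2) is proved in Appendix B. ∎

## 6. Evaluation

The failures in Lemma 3 require frames to align, so a short simulation may not reveal them. We give an instance that can be checked by hand.

Consider a tree of depth three under primary interference. The root has 6 links with $\delta=13$. The far end of each has 8 further links with $\delta=19$. The far end of each of those has 7 further links with $\delta=18$. The densities at the three kinds of internal node are

$$\frac6{13},\qquad\frac1{13}+\frac8{19}=\frac{123}{247},\qquad\frac1{19}+\frac7{18}=\frac{151}{342}.$$

All are below $1/2$, so the instance is feasible by Theorem 5.

Frames of lengths 18 and 19 both begin in slot 2737, and a frame of length 13 begins in slot 2744. The blocking property forces the following behavior.

| Slots | Links | Deadline | Behavior of MSMW |
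|---|---|---|---|
| 2737–2743 | $\delta=18$ | 2754 | Each group of 7 is served and blocks its parent link. |
| 2744–2751 | $\delta=19$ | 2755 | Each group of 8 is served and blocks its parent link. |
| 2752–2756 | $\delta=13$ | 2756 | Five slots remain for six conflicting links. |

MSMW therefore misses a job, whatever the arrivals and the tie-breaking rule.

## 7. Conclusion

The collocated density test extends to arbitrary conflict graphs as a local test, and its exact constant for MSMW is $1/e$. Other schedules approach the constant 1 when all frames are long. Testing each node separately cannot reach 1 under any policy.

Two questions remain open. The first is whether the node density threshold of MSMW equals $1/4$. The second is whether $\rho\le1$ implies feasibility for all frame lengths.

## Appendix A

This appendix proves Theorem 4.

*Part 1: Blocks.* Put $\epsilon=1/n$, $k=\lceil5n\ln n\rceil$ and $\ell=nk$. Since $k\le6n\ln n$ and $6\ln n\le n^2$, we have

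$$\delta_{\min}\ge\frac{2\ell}{\epsilon},\qquad\rho\le(1-\epsilon)^4,\qquad\ell(1-\epsilon)^k\le\frac{6\ln n}{n^3}\le\epsilon.\tag{5}$$

It suffices to schedule the jobs up to a common multiple of $\ell$ and all frame lengths, and then to repeat the schedule. Cut this horizon into blocks of $\ell$ slots. A frame of length $\delta$ contains at least $\delta/\ell-2\ge(1-\epsilon)\delta/\ell$ whole blocks.

Let each job $u$ independently choose one of the whole blocks in its frame, uniformly at random. Let $p_{u,b}$ be the probability that it chooses block $b$. At most one job of each link can choose $b$. Therefore, for every link $i$ and block $b$,

$$\sum_{u\text{ a job of a link in }\Gamma(i)}\frac{p_{u,b}}{1-\epsilon}\le\frac{\ell\rho}{(1-\epsilon)^2}\le\mu:=(1-\epsilon)^2\ell.\tag{6}$$

Call a set $S$ of jobs *good* if each job in $S$ shares its block with at most $\ell-1$ conflicting jobs of $S$. Subsets of good sets are good. If the set of all jobs is good, greedy coloring with $\ell$ colors schedules every block.

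*Part 2: A good choice exists.* Let $Z(S)$ be the probability that $S$ is good, so $Z(\emptyset)=1$. We prove by induction on $|S|$ that

$$Z(S)\ge(1-\epsilon)Z(S\setminus\{v\})\qquad\text{for all }v\in S.\tag{7}$$

Put $S'=S\setminus\{v\}$, and fix a block $b$. For $Y\subseteq S'$, let $\mathcal E_Y$ be the event that $v$ and all jobs in $Y$ choose $b$ and that $S'\setminus Y$ is good. Independence and repeated use of the induction hypothesis give

$$\Pr(\mathcal E_Y)\le p_{v,b}\,Z(S')\prod_{u\in Y}\frac{p_{u,b}}{1-\epsilon}.\tag{8}$$

Consider all pairs $(u,X)$ in which $u\in S$ equals $v$ or conflicts with $v$, and $X\subseteq S'$ consists of $k$ jobs that conflict with $u$. Call a pair *active* if $\mathcal E_Y$ holds for $Y=(X\cup\{u\})\setminus\{v\}$. By (6) and (8), the expected number of active pairs is at most

$$p_{v,b}\,Z(S')\,(1+\mu)\frac{\mu^k}{k!}.$$

Suppose that $v$ chooses $b$, that $S'$ is good, and that $S$ is not. Then some job $u$ in block $b$, equal to $v$ or conflicting with it, has at least $\ell$ conflicting jobs of $S$ in that block. At least $\ell-1$ of these belong to $S'$. Hence at least $\binom{\ell-1}{k}\ge(\ell-k)^k/k!$ pairs are active.

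Apply Markov's inequality and sum over $b$. Since $\ell-k=(1-\epsilon)\ell$ and $1+\mu\le\ell$, we obtain

$$Z(S')-Z(S)\le(1+\mu)\left(\frac\mu{\ell-k}\right)^kZ(S')\le\ell(1-\epsilon)^kZ(S').$$

By (5), this proves (7). The set of all jobs is therefore good with positive probability. ∎

## Appendix B

This appendix proves Theorem 5(2). Here slots and frames are numbered from 0. The *offset* of a slot in a frame is its distance from the first slot of that frame.

*Part 1: The network.* Let $m$ be a large integer, $p=20m$ and $q=21m$. The consecutive hops $A,B,C,D,E$ of a path carry the following links.

| Hop | $A$ | $B$ | $C$ | $D$ | $E$ |
|---|---|---|---|---|---|
| Number of links | $1$ | $p-1$ | $1$ | $q-1$ | $1$ |
| Frame length | $p+3$ | $p$ | $q+2$ | $q$ | $q+4$ |

Any two adjacent hops have total density below 1, so $\nu<1$.

Suppose that a schedule misses no job. Each $p$-frame contains at most one slot in which $B$ is silent, which we call a $B$-hole. Likewise, each $q$-frame contains at most one $D$-hole. Link $A$ transmits only in $B$-holes, and link $E$ only in $D$-holes. Link $C$ needs a slot that is a hole of both kinds.

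*Part 2: Each link confines the holes.* Suppose that a link with frame length $n+a$ transmits at most once in each $n$-frame. Consider the indices $k$ with $a(k+1)\le n$, and choose a transmission $t_k$ in the link's own frame $k$. Since

$$k(n+a)\le t_k<(k+1)(n+a),$$

this transmission lies in $n$-frame $k$ or $k+1$. If it lies in $n$-frame $k+1$, then $t_{k+1}$ must lie in $n$-frame $k+2$, and so on.

Let $k^*$ be the first $k$ for which $t_k$ lies in $n$-frame $k+1$, or $\infty$ if there is none. Within the stated range of indices:

- for $k<k^*$, the link transmits in $n$-frame $k$ at an offset of at least $ak$;
- for $k>k^*$, it transmits in $n$-frame $k$ at an offset below $ak$.

Call $n$-frame $k^*$ *exceptional*. We apply this to $A$, $C$ and $E$, with $(n,a)$ equal to $(p,3)$, $(q,2)$ and $(q,4)$. There are at most three exceptional frames in all.

*Part 3: The contradiction.* Cut time into rounds of $420m$ slots. Each round consists of 21 $p$-frames, and also of 20 $q$-frames. Among the first four rounds that start after slot $q^2/6$, choose one with no exceptional frame.

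Its $q$-frames have indices $k=3.5m+O(1)$, and its $p$-frames have indices $j=3.675m+O(1)$, with constants independent of $m$. For large $m$, these indices are in the ranges required in Part 2.

In each $q$-frame of this round, $C$ and $E$ both use the unique $D$-hole. Throughout the round, its offset stays on one side of $2k=7m+O(1)$ and on one side of $4k=14m+O(1)$. All these offsets therefore lie in one interval $X$ of length $7m+O(1)$.

In each $p$-frame of the round, $A$ uses the unique $B$-hole. Its offset stays on one side of $3j=11.025m+O(1)$. All offsets of $B$-holes therefore avoid one interval $Y\subset[0,p)$ of length at least $8.975m-O(1)$.

Modulo $p$, the 20 $q$-frames of the round start at $0,m,\ldots,19m$. For large $m$ we have $|X|+m<|Y|$, so one of the translates $X+im$ lies inside $Y$ modulo $p$. In the corresponding $q$-frame, $C$ transmits in a slot that is not a $B$-hole. This contradiction shows that the constraints are infeasible. ∎
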